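# NEURAL TANGENT KERNEL APPROXIMATION VIA UNBIASED TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of universal approximation in the neural tangent kernel (NTK) regime. Moving each of $m$ Gaussian weights a distance $\widetilde{\mathcal O}(B_{f,\epsilon}/(\epsilon\sqrt m))$ brings both a shallow ReLU network and its linearization within $\widetilde{\mathcal O}(\epsilon+B_{f,\epsilon}/\sqrt m)$ of a target $f$. The proof rests on an integration by parts identity, which supplies random jumps under which the network and its linearization have *exactly* the same mean. No activation changes are counted, and no transport is truncated. The original statement's bounds on $B_{f,\epsilon}$ are false as printed; corrected bounds are proved here, and examples show that their exponents are optimal in every dimension.

## 1 MAIN RESULT AND OVERVIEW

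Write a ReLU node with weight $w\in\mathbb R^{d+1}$ and input $x\in\mathbb R^d$, and its gradient in $w$, as
$$\psi_x(w):=\max\{0,w^\top\tilde x\},\qquad \nabla\psi_x(w):=\tilde x\,\mathbb 1[w^\top\tilde x\ge0],\qquad \tilde x:=(x,1).\tag{1.1}$$
Draw standard Gaussian weights $w_1,\dots,w_m$ and uniform signs $s_1,\dots,s_m$, all independent, and move each $w_j$ to a new weight $\tau_j$. The resulting network and its NTK linearization are
$$N(x):=\frac{\epsilon}{\sqrt m}\sum_{j}s_j\psi_x(\tau_j),\qquad L(x):=\frac{\epsilon}{\sqrt m}\sum_{j}s_j\tau_j^\top\nabla\psi_x(w_j).\tag{1.2}$$
Theorem 1.3 of Anonymous (2019), henceforth *the source*, asserts that small moves make $L$ close to both a given target and $N$. Its proof designs the moves for $L$ alone, and then estimates their effect on $N$.

**Contribution.** The moves here are designed for $L$ and $N$ together, and are built from compactly supported vector fields. This removes three parts of the argument.

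- Since $L$ and $N$ share a mean, one concentration bound handles both. The source's anti-concentration step (its Lemma 2.3) is not needed.
- The fields live where the Gaussian density is bounded below. The truncated transports and their tail estimates (its Lemmas 3.2, 3.3, 3.6 and A.1) are not needed.
- Universality of the kernel follows in one line, with no closed form or series criterion.

### 1.1 Main result

Let $X$ be the closed unit ball of $\mathbb R^d$, let $G$ be the standard Gaussian density, and let $G_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. The letter $C$ denotes constants depending only on $d$, which may change between occurrences. The source's reproducing kernel Hilbert space (RKHS) $\mathcal H$ is recalled in Section 3.3.

**Theorem 1.3.** *Fix a probability measure $P$ on $X$, a target $f\in L_2(P)$, and $\epsilon>0$. There is a finite $B=B_{f,\epsilon}$ with the following property. For every width $m$ and $\eta\in(0,1)$, there is a deterministic transport mapping $\mathcal T$ such that, with probability at least $1-\eta$, the weights $\tau_j:=\mathcal T(w_j,s_j)$ satisfy*
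$$\begin{aligned}
\max_j\|\tau_j-w_j\|&\le 2R\,\frac{B}{\epsilon\sqrt m},\\
\|f-L\|_{L_2(P)}&\le 4R^2\Big(\epsilon+\frac B{\sqrt m}\Big),\\
\|N-L\|_{L_2(P)}&\le 6R^2\Big(\epsilon+\frac B{\sqrt m}\Big)\le 6R^2\Big[\sqrt\epsilon+\frac{B}{\sqrt{\epsilon m}}\Big]^2,
\end{aligned}$$
*where $R:=\sqrt{d+1}+\sqrt{2\ln(4m/\eta)}$. The following bounds on $B$ are available.*

- *If $f=h*G_\sigma$ with $\sigma\in(0,1]$, then $B\le C\|h\|_{L_2}\,\sigma^{-\max\{d+1/2,\,(d+3)/2\}}$.*
- *$\mathcal H$ is uniformly dense in the continuous functions on $X$. If $h\in\mathcal H$ and $\|f-h\|_{L_2(P)}\le\epsilon$, then $B\le C\|h\|_{\mathcal H}^2/\epsilon$.*
- *If $f$ is continuous, and varies by at most $\epsilon$ between points of $X$ within distance $\delta\in(0,1]$, then $B\le C(\epsilon+\delta\|f\|_{L_2})\,\delta^{-\max\{d,\,(d+3)/2\}}$.*

The three inequalities are those of the source, with the third strengthened. The statement differs from the printed one in two other ways, both of them forced.

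First, $\mathcal T$ sees the sign $s_j$, as it does in the source's published revision (Ji et al., 2020). Otherwise $L$ and $-L$ have the same law, and $\|f-L\|_{L_2(P)}<\|f\|_{L_2(P)}$ has probability at most $1/2$.

Second, the source's three bounds on $B$ are, up to logarithms,
$$\|h\|_{L_2}\sigma^{-d},\qquad \ln(\|h\|_{\mathcal H}/\epsilon),\qquad \|f\|_{L_2}\delta^{-d}.$$
(Its proof, like this one, assumes that the smoothing scale is small.) Theorem 1.3 implies the last bound when $d\ge3$ and $\epsilon\le\|f\|_{L_2}$. As general bounds, all three are false.

**Proposition 1.4.** *In no dimension can the exponent of $1/\sigma$, $1/\epsilon$, or $1/\delta$ in the respective bound of Theorem 1.3 be lowered. This remains so if only the source's three inequalities are required, up to logarithmic factors, and the $\tau_j$ are chosen after seeing the sample. The bound $\|f\|_{L_2}\delta^{-d}$ fails if either of the conditions $d\ge3$ and $\epsilon\le\|f\|_{L_2}$ is dropped.*

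After the related work, Section 2 turns a vector field into a transport, Section 3 constructs the fields, and Section 4 lists open problems. Appendix A contains the whole proof of Theorem 1.3. Appendix B proves Proposition 1.4, which the theorem does not use.

### 1.2 Further related work

**Approximation literature.** The closest works are the source and its revision. From them come the setting, the plan of smoothing, representing and sampling, and the combination of Maurey's variance bound with McDiarmid's inequality; the plan builds on Barron (1993). For continuous targets and fixed $d$, Ji et al. (2020) obtain width roughly $\epsilon^{-10}\delta^{-10(d+1)}$ for the NTK and $\epsilon^{-2}\delta^{-2d-2}$ for unconstrained networks, and ask about the gap. The width $(B/\epsilon)^2$ from Theorem 1.3 is at most of the latter order.

Section 3.1 uses Radon inversion, a standard tool for shallow networks (Ongie et al., 2020). Lamperski & Lekang (2024) obtain bounded ReLU densities in the same coordinates. The exponent $(d+3)/2$ appears in Bach (2017) and Mao et al. (2024), and the Plancherel estimate here is a localized form of the latter's. Ridge functions with vanishing moments, used in Appendix B, also appear in the lower bounds of Siegel & Xu (2021).

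**Optimization literature.** The NTK is due to Jacot et al. (2018). Bai & Lee (2020), following Allen-Zhu et al. (2019), use symmetric random moves to cancel the linear term of a network, and half of the jump in Lemma 2.1 is such a move. The identity in that lemma appears to be new. Section 3.3 uses the perceptron argument of Novikoff (1962).

## 2 SAMPLING FROM AN UNBIASED TRANSPORT

A *field* is a smooth map $u:\mathbb R^{d+1}\to\mathbb R^{d+1}$ vanishing outside the unit ball. With $g:=-\operatorname{div}u$, integration by parts shows that a field defines both an infinite-width NTK and an infinite-width network, and that they agree:
$$F_u(x):=\int u(w)^\top\nabla\psi_x(w)\,\mathrm dw=\int g(w)\psi_x(w)\,\mathrm dw.$$
Measure fields with the norm
$$\|u\|_*:=\sup_w\|u(w)\|+\sup_{v,\ 0<r\le1}\ r^{-d}\int_{\|w-v\|\le r}|g(w)|\,\mathrm dw.$$
The second term is a growth condition familiar from Meyers & Ziemer (1977).

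Moving the weights along $u$, as in the source, gives $L$ the right mean but not $N$. Rescaling them in proportion to $g$, an option noted by Ji et al. (2020, Section 5), handles both. However, it costs $\sup|g|$, which is too large for Theorem 1.3. The following signed density of jumps $w\to w+z$ handles both at cost $\|u\|_*$.

**Lemma 2.1.** *For every field $u$ and $r\in(0,1]$, there is a continuous function $\nu(w,z)$, vanishing unless $\|w\|\le2$ and $\|z\|\le r$, such that $\int|\nu(w,z)|\,\mathrm dz\le C\|u\|_*/r$ for all $w$, and for all $x$,*
$$\iint z^\top\nabla\psi_x(w)\,\nu\,\mathrm dz\,\mathrm dw=\iint\big(\psi_x(w+z)-\psi_x(w)\big)\,\nu\,\mathrm dz\,\mathrm dw=F_u(x).$$

The density has two parts. The first has mean displacement $u$, so the linearization sees $F_u$ while the network sees a blurred copy. The second is symmetric, so the linearization ignores it, and it undoes the blur.

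To realize $\nu$, nodes with $s=+1$ follow its positive part and the others follow its negative part. Then $L$ and $N$ are both sums of independent terms with total mean $F_u$.

**Lemma 2.2.** *Let $u$ be a field, and let $B:=C\|u\|_*$ with $C$ large enough. For any $P,\epsilon,m,\eta$, there is a transport mapping such that, with probability at least $1-\eta$,*
$$\max_j\|\tau_j-w_j\|\le\frac{2RB}{\epsilon\sqrt m},\qquad \max\big\{\|L-F_u\|_{L_2(P)},\ \|N-F_u\|_{L_2(P)}\big\}\le3R^2\Big(\epsilon+\frac B{\sqrt m}\Big).$$

## 3 CONSTRUCTING A FEW FIELDS

It remains to find, for each kind of target, a field of small norm with $F_u$ close to $f$.

### 3.1 Fields via Fourier transforms

Fourier inversion in polar coordinates writes a function as an integral of ridge functions $\varphi_\theta(\theta^\top x)$, and each ridge function is an integral of thresholds. A threshold does not depend on the length of its weight, so all weights may be placed in the unit ball, whatever frequencies they represent. This is why no tails arise.

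**Lemma 3.1.** *Let $p\in\{2,\infty\}$ and $\sigma\in(0,1]$. Suppose $F:\mathbb R^d\to\mathbb R$ is smooth, with*
$$\|\partial^aF\|_{L_p(2X)}\le A\,\sigma^{-\max\{1,|a|\}}\qquad\text{for all multi-indices with }|a|\le2d+3.$$
*Then some field has $F_u=F$ on $X$ and $\|u\|_*\le CA\,\sigma^{-\max\{d+1/p,\,(d+3)/2\}}$.*

Gaussian convolutions satisfy the hypothesis with $p=2$.

### 3.2 Fields for continuous functions

A continuous function satisfies the hypothesis with $p=\infty$ after averaging at scale $\delta$.

**Lemma 3.2.** *For $f,\epsilon,\delta$ as in the last case of Theorem 1.3, some field has $\sup_X|f-F_u|\le\epsilon$ and $\|u\|_*\le C(\epsilon+\delta\|f\|_{L_2(X)})\,\delta^{-\max\{d,\,(d+3)/2\}}$.*

### 3.3 Fields for the RKHS

The space $\mathcal H$ consists of the functions $h(x)=\mathbb E_w\,U(w)^\top\nabla\psi_x(w)$ on $X$ with $U\in L_2(G)$, normed by the least possible $\|U\|_{L_2(G)}$. Its reproducing kernel is $\mathcal K(y,x)=\mathbb E_w\nabla\psi_y(w)^\top\nabla\psi_x(w)$ (Steinwart & Christmann, 2008, Theorem 4.21).

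Each $\mathcal K(y,\cdot)$ is approximated by fields of bounded norm, and the perceptron algorithm approximates $h$ by a combination of these functions.

**Lemma 3.3.** *$\mathcal H$ is uniformly dense in the continuous functions on $X$. For $h\in\mathcal H$ and $\epsilon>0$, some field has $\sup_X|h-F_u|\le\epsilon$ and $\|u\|_*\le C\|h\|_{\mathcal H}^2/\epsilon$.*

## 4 OPEN PROBLEMS

The exponents in Theorem 1.3 are optimal, but the constant $C$ was not tracked; how must it grow with $d$? Also, the jumps here are built with full knowledge of the target. Does gradient descent attain the same widths and distances?

## A DEFERRED PROOFS

**Proof of Lemma 2.1.** Dilate a fixed smooth even probability density to obtain a density $k$ supported in $\|z\|\le r/2$. Define
$$K(z):=2k(z)-2^{-d-1}k(z/2),\qquad \nu(w,z):=-u(w)^\top\nabla K(z)+\big(g(w+z)+g(w-z)\big)k(z).$$
The support is as claimed. The bound on $\int|\nu|\,\mathrm dz$ follows from $\|\nabla K\|_{L_1}\le C/r$ and $k\le Cr^{-d-1}$.

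The second term of $\nu$ is even in $z$, and $\int K=1$. Integration by parts therefore gives $\int z\,\nu(w,z)\,\mathrm dz=u(w)$, so the first double integral is $F_u(x)$.

For the other, set
$$I(z):=\int u(w)^\top\nabla\psi_x(w+z)\,\mathrm dw=\int g(w)\psi_x(w+z)\,\mathrm dw.$$
After integrating by parts in $z$, the first term of $\nu$ contributes
$$\int K(z)I(z)\,\mathrm dz=\int k(z)\big[2I(z)-I(2z)\big]\,\mathrm dz.$$
After translating $w$, the second contributes
$$\int k(z)\big[I(0)-I(-z)+I(2z)-I(z)\big]\,\mathrm dz.$$
Since $k$ is even, the sum is $I(0)=F_u(x)$. □

**Proof of Lemma 2.2.** Set $D:=B/(\epsilon\sqrt m)$, $r:=\min\{1,D\}$ and $\lambda:=\max\{1,D\}$, so that $\lambda r=D$. Take $\nu$ from Lemma 2.1. Given $(w,s)$, draw a jump $Z$ with density
$$z\mapsto\frac{2r\max\{0,s\nu(w,z)\}}{B\,G(w)},$$
and put $Z=0$ with the remaining probability. (If $u=0$, always put $Z=0$.) For $C$ large, this density has mass at most $1$, because $G$ is bounded below on $\|w\|\le2$. Define $\tau:=\lambda(w+Z)$.

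Averaging over the two signs gives $\mathbb E\,s\Phi(w,Z)=\frac rB\iint\Phi\nu$ whenever $\Phi(w,0)=0$. Moreover, $\psi_x$ is positively homogeneous, $w^\top\nabla\psi_x(w)=\psi_x(w)$, and $\mathbb E\,s\psi_x(w)=0$. Lemma 2.1 thus yields
$$\mathbb E\,s\psi_x(\tau)=\mathbb E\,s\tau^\top\nabla\psi_x(w)=\frac{F_u(x)}{\epsilon\sqrt m}.$$
With an independent jump for each node, $\mathbb EN=\mathbb EL=F_u$.

*Concentration.* The Gaussian bound $\Pr[\|w\|>\sqrt{d+1}+t]\le e^{-t^2/2}$ shows that all $\|w_j\|\le R$, except with probability $\eta/4$. On this event, since $R\ge2$,
$$\|\tau_j-w_j\|\le(\lambda-1)R+\lambda r\le2RD.$$
Let $S$ be either $L$ or $N$ with the terms having $\|w_j\|>R$ deleted, which changes nothing on this event. Deleted nodes never jump and have symmetric signs, so still $\mathbb ES=F_u$.

The terms of $S$ are independent, with $L_2(P)$ norm at most $b:=\sqrt2\,\epsilon\lambda(R+1)/\sqrt m$. Variances add, so $\mathbb E\|S-F_u\|_{L_2(P)}\le b\sqrt m$. Changing one node changes this norm by at most $2b$, so by McDiarmid's inequality it exceeds its mean by $t$ with probability at most $e^{-t^2/(2mb^2)}$. Hence, except with probability $\eta/4$,
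$$\|S-F_u\|_{L_2(P)}\le b\sqrt m\big(1+\sqrt{2\ln(4/\eta)}\big)\le3R^2\epsilon\lambda=3R^2\max\{\epsilon,B/\sqrt m\}.$$
All the claims therefore hold except with probability $3\eta/4$.

*Fixing the randomness.* Write $Z$ as a measurable function of $(w,s)$ and an independent seed uniform on $[0,1]$, as is possible for any conditional law on Euclidean space (Kallenberg, 2002, Lemma 3.22). Partition $\mathbb R^{d+1}$ into finitely many Borel cells of Gaussian mass at most $\eta/(4m^2)$, and use one independent seed per cell instead of one per node. Except with probability $\eta/4$, the $w_j$ lie in distinct cells, and then their seeds are independent as before. The failure probability, averaged over seeds, is thus at most $\eta$. Some fixed choice of seeds does at least as well, and defines $\mathcal T$. □

**Proof of Lemma 3.1.** Multiply $F$ by a fixed smooth cutoff equal to $1$ on $X$ and supported in $2X$; this changes $A$ by a constant factor. Then $q:=(1-\sigma^2\Delta)^{d+1}F$ is supported in $2X$, with $\|q\|_{L_p}+\|\nabla q\|_{L_p}\le CA/\sigma$. Put $M:=A\sigma^{-d-1/p}$.

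*Ridge functions.* With the convention $\hat F(\xi)=\int F(x)e^{-i\xi^\top x}\,\mathrm dx$, define $\kappa_\sigma:\mathbb R\to\mathbb R$ and, for $\theta\in\mathbb S^{d-1}$, the function $\varphi_\theta$ by
$$\hat\kappa_\sigma(t):=\frac{(2\pi)^{1-d}\,|t|^{d-1}}{2(1+\sigma^2t^2)^{d+1}},\qquad\varphi_\theta(c):=\int q(y)\kappa_\sigma(c-\theta^\top y)\,\mathrm dy.$$
Then $\hat\varphi_\theta(t)=\frac12(2\pi)^{1-d}|t|^{d-1}\hat F(t\theta)$. So $\varphi$ is smooth in $(\theta,c)$, and Fourier inversion in polar coordinates gives $F(x)=\int\varphi_\theta(\theta^\top x)\,\mathrm d\theta$. Here $\mathrm d\theta$ is surface measure, or counting measure if $d=1$. Integration by parts gives
$$\varphi_\theta'(c)=\int\theta^\top\nabla q(y)\,\kappa_\sigma(c-\theta^\top y)\,\mathrm dy,\qquad\varphi_\theta''(c)=\int\theta^\top\nabla q(y)\,\kappa_\sigma'(c-\theta^\top y)\,\mathrm dy.\tag{A.1}$$

The Fourier transforms of $\kappa_1$, $\kappa_1'$ and $z\kappa_1'(z)$ are each $|t|^{d-1}$ times a rational function of order $O(|t|^{-2d-1})$ without real poles. These transforms and their first derivatives lie in $L_2$, so the three functions lie in $L_1\cap L_2$ by Plancherel and Cauchy–Schwarz. Let $1/p+1/p'=1$. Since $\kappa_\sigma(z)=\sigma^{-d}\kappa_1(z/\sigma)$,
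$$\|\kappa_\sigma\|_{L_{p'}}+\sigma\|\kappa_\sigma'\|_{L_{p'}}+\|z\kappa_\sigma'\|_{L_{p'}}\le C\sigma^{1-d-1/p}.\tag{A.2}$$
Hölder's inequality on $2X$ now gives $|\varphi_\theta|+|\varphi_\theta'|+\sigma|\varphi_\theta''|\le CM$.

*The field.* Write $w=\rho(\theta,-c)$ with $\rho>0$, so that $\mathrm dw=\rho^d\,\mathrm d\rho\,\mathrm d\theta\,\mathrm dc$. Fix a smooth probability density $\beta$ supported in $[1/6,1/3]$, and a smooth $\chi$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Then
$$u(w):=\rho^{-d}\beta(\rho)\,(\chi\varphi_\theta)'(c)\,e_{d+1}$$
is a field, and for $x\in X$,
$$F_u(x)=\int\!\!\int_{-\infty}^{\theta^\top x}(\chi\varphi_\theta)'(c)\,\mathrm dc\,\mathrm d\theta=F(x).$$
Also $\|u(w)\|\le CM$ and $|\operatorname{div}u|\le C(M+|\varphi_\theta''(c)|)$.

*The divergence.* The coordinates $(\rho,\theta,c)$ are Lipschitz on the support of $u$. Within that support, a ball of radius $r\le1$ therefore confines $\rho$ to an interval of length $Cr$, and $(\theta,c)$ to a set
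$$Q=\{\|\theta-\theta_0\|\le Cr,\ |c-c_0|\le Cr\}$$
of measure at most $Cr^d$. It suffices to bound $J:=r^{1-d}\int_Q|\varphi''|$. If $r\le\sigma$, the pointwise bound gives $J\le CM$.

If $r>\sigma$, split the integral for $\varphi''$ in (A.1) according to whether $y$ lies in the slab $|c_0-\theta_0^\top y|\le C'r$. Choose $C'$ so that $|c-\theta^\top y|\ge r$ whenever $(\theta,c)\in Q$ and $y\in2X$ is off the slab. By Hölder and (A.2), the part off the slab is at most
$$Cr^{-1}\|\nabla q\|_{L_p}\|z\kappa_\sigma'\|_{L_{p'}}\le CM/r,$$
so it contributes at most $CM$ to $J$.

Let $H$ be $\nabla q$ restricted to the slab, so that $\|H\|_{L_2}\le Cr^{1/2-1/p}A/\sigma$. The remaining part has Fourier transform $it\hat\kappa_\sigma(t)\,\theta^\top\hat H(t\theta)$ in $c$, and $|t\hat\kappa_\sigma(t)|^2\le C\sigma^{-d-1}|t|^{d-1}$. By Plancherel and polar coordinates, its $L_2(\mathrm d\theta\,\mathrm dc)$ norm is at most $C\sigma^{-(d+1)/2}\|H\|_{L_2}$. By Cauchy–Schwarz on $Q$, it contributes to $J$ at most
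$$CA\,r^{(3-d)/2-1/p}\,\sigma^{-(d+3)/2}.$$
Over $r\in[\sigma,1]$ this is largest at an endpoint, where it equals $CM$ or $CA\sigma^{-(d+3)/2}$. □

**Proof of Lemma 3.2.** Let $\bar f$ be $f$ composed with the projection onto $X$. The projection is $1$-Lipschitz, so $\bar f$ varies by at most $\epsilon$ over distance $\delta$ throughout $\mathbb R^d$. Let $F:=\bar f*k_\delta$, where $k_\delta$ is a fixed smooth probability density dilated to have support in $\delta X$. Then $|F-\bar f|\le\epsilon$, and for $1\le|a|\le2d+3$,
$$|\partial^aF(x)|=\Big|\int\big(\bar f(x-z)-\bar f(x)\big)\partial^ak_\delta(z)\,\mathrm dz\Big|\le C\epsilon\delta^{-|a|}.$$
Also $|F|\le\min_X|f|+\lceil2/\delta\rceil\epsilon\le C\|f\|_{L_2(X)}+3\epsilon/\delta$. Apply Lemma 3.1 with $p=\infty$, $\sigma=\delta$ and $A=C(\epsilon+\delta\|f\|_{L_2(X)})$. □

**Proof of Lemma 3.3.** Every $F_u$ lies in $\mathcal H$, via $U=u/G$, so Lemma 3.2 gives density.

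Start with the residual $e:=h$. While some $y\in X$ has $|e(y)|>\epsilon/2$, subtract $\frac\epsilon2\operatorname{sgn}(e(y))\mathcal K(y,\cdot)$ from $e$. Since $\mathcal K(y,y)=\|\tilde y\|^2/2\le1$, each step lowers $\|e\|_{\mathcal H}^2$ by at least $\epsilon^2/4$. So $h$ is uniformly within $\epsilon/2$ of a finite sum $\sum_ia_i\mathcal K(y_i,\cdot)$ with $\sum_i|a_i|\le2\|h\|_{\mathcal H}^2/\epsilon$. By linearity, it suffices to show that each $\mathcal K(y,\cdot)$ is a uniform limit of functions $F_u$ with $\|u\|_*\le C$.

The integrand defining $\mathcal K$ depends only on the direction of $w$. Thus $G$ may be replaced by a fixed smooth radial density $\beta$ supported in the unit ball. Let $\zeta$ be smooth and nondecreasing, equal to $0$ below $-1$ and to $1$ above $1$, and set
$$u(w):=\beta(w)\,\zeta(w^\top\tilde y/t)\,\tilde y.$$
As $t\downarrow0$, $u\to\beta\nabla\psi_y$ in $L_1$, so $F_u\to\mathcal K(y,\cdot)$ uniformly on $X$. Moreover, $\|u(w)\|\le C$, and $|\operatorname{div}u|$ integrates to at most $C$ along each line parallel to $\tilde y$, because $\zeta$ has total variation $1$. Its integral over a ball of radius $r$ is therefore at most $Cr^d$. □

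**Proof of Theorem 1.3.** By Lemma 2.2 and the triangle inequality, any field with $\|f-F_u\|_{L_2(P)}\le2\epsilon$ gives the three inequalities with $B=C\|u\|_*$.

- If $f=h*G_\sigma$, Young's inequality gives $\|\partial^af\|_{L_2}\le C\|h\|_{L_2}\sigma^{-|a|}$. Use Lemma 3.1 with $p=2$.
- If $f$ is within $\epsilon$ of $h\in\mathcal H$, use Lemma 3.3. Such an $h$ exists for every $f\in L_2(P)$, since continuous functions are dense in $L_2(P)$.
- If $f$ is continuous, use Lemma 3.2. □

## B NECESSITY OF THE CORRECTIONS

**Proof of Proposition 1.4.** The examples are indexed by $\alpha\downarrow0$, and $\gamma>0$ is an arbitrarily small constant. All parameters, including any proposed bound $B$, are polynomially bounded in $1/\alpha$, so logarithmic factors are $\alpha^{-o(1)}$. Increasing $B$ only weakens the inequalities, so assume $\epsilon\le1\le B$.

Take $m=\lceil B^2/\epsilon^2\rceil$ and $\eta=1/4$. For a test function with $|\phi|\le C$, define
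$$\Psi(w):=\int\psi_x(w)\phi(x)\,\mathrm dP(x),\qquad V(w):=\int\nabla\psi_x(w)\phi(x)\,\mathrm dP(x).$$
By the source's inequalities, Gaussian concentration and Markov's inequality, the following hold together with positive probability: $L$ and $N$ are within $\epsilon\alpha^{-o(1)}$ of $f$, all $\|\tau_j\|\le\alpha^{-o(1)}$, and $\frac1m\sum_j\|V(w_j)\|\le4\,\mathbb E\|V\|$. Integrating $L$ and $N$ against $\phi$, and using $\epsilon/\sqrt m\le2B/m$, gives
$$\int f\phi\,\mathrm dP\le\alpha^{-o(1)}\Big(\epsilon+B\min\Big\{\mathbb E\|V\|,\ \sup_{\|w\|=1}|\Psi(w)|\Big\}\Big).\tag{B.1}$$

*Two points.* Let $P$ be uniform on $\{0,\alpha e_1\}$, where $\phi$ takes the values $1$ and $-1$. The two activations differ with probability $\arctan(\alpha)/\pi$. When they differ, $\|V\|=\Theta(1)$, and otherwise $\|V\|\le\alpha$. So $\mathbb E\|V\|$ and $\mathbb E\|V\|^2$ are both $\Theta(\alpha)$.

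Define $f=h\in\mathcal H$ by $U=V/\|V\|_{L_2(G)}$. Then $\|h\|_{\mathcal H}=1$ and $\int h\phi\,\mathrm dP=\Theta(\sqrt\alpha)$. For $\epsilon=\alpha^{1/2+\gamma}$, (B.1) forces $B\ge\epsilon^{-1/(1+2\gamma)+o(1)}$. This settles the RKHS case.

In the other two examples, $\phi$ is $C/\alpha$-Lipschitz and $\int\phi^2\,\mathrm dP=\Theta(1)$. Take $\epsilon=\alpha^\gamma$, and either $f=\phi$ with $\delta=\alpha^{1+\gamma}/C$, or $f=\phi*G_\sigma$ with $\sigma=\alpha^{1+\gamma}$. In both cases $|f-\phi|\le C\epsilon$, so the left side of (B.1) is $\Theta(1)$.

*A thin slab.* Write $x=(x_1,x')$, and let $P$ be uniform on $\{|x_1|\le\alpha,\ \|x'\|\le1/2\}$. Let $\phi(x)=a(x_1/\alpha)b(x')$ be supported there, with $a,b$ fixed, smooth and nonzero, and $a$ orthogonal to all polynomials of degree at most $d$. (For $d=1$, take $b=1$.) Write $w=\rho(\theta,-c)$ and $\ell:=\|(\theta_2,\dots,\theta_d)\|$.

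If $|c|>\alpha+\ell$, the activation is constant on the slab, and $V=0$. In general, $V$ is a constant multiple of $\int a(t)Y(\alpha t)\,\mathrm dt$, where
$$Y(x_1):=\int\tilde x\,\mathbb 1[\theta^\top x\ge c]\,b(x')\,\mathrm dx'.$$
For $\ell>0$, each coordinate of $Y$ is, up to a factor $x_1$, a function of $(c-\theta_1x_1)/\ell$ with uniformly bounded derivatives. Taylor's theorem gives $\|V\|\le C\min\{1,(\alpha/\ell)^{d+1}\}$.

Under the Gaussian law, $c$ has a bounded density and is independent of $\theta$, while $\Pr[\ell\le t]\le Ct^{d-1}$. Summing over $\ell\le\alpha$ and the dyadic ranges above it,
$$\mathbb E\|V\|\le C\sum_{i\ge0}(2^i\alpha)^d\,2^{-i(d+1)}\le C\alpha^d.$$
So $B\ge\alpha^{-d+o(1)}$, whereas $\|\phi\|_{L_2}=\Theta(\sqrt\alpha)$. For small $\gamma$, this excludes every exponent below $d+1/2$ for $1/\sigma$, and every exponent below $d$ for $1/\delta$. It also excludes the unrestricted bound $\|f\|_{L_2}\delta^{-d}$.

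*A radial wave.* The exponent $(d+3)/2$ matters only for $d\le2$. In those dimensions, let $P$ be uniform on $X$, let $b$ be a fixed nonzero smooth function supported in $X$, and set
$$\phi:=\alpha^2\Delta\big(b\cos(\|x\|^2/\alpha)\big)=-4\|x\|^2\,b\cos(\|x\|^2/\alpha)+O(\alpha).$$
Then $\int\phi^2\,\mathrm dP=\Theta(1)$ by the Riemann–Lebesgue lemma. The Laplacian of $x\mapsto\psi_x(w)$ is $\rho$ times surface measure on $\{\theta^\top x=c\}$. Thus, for $\|w\|=1$,
$$|\Psi(w)|\le C\alpha^2\,\Big|\int_{\theta^\top x=c}b\cos(\|x\|^2/\alpha)\Big|\le C\alpha^{(d+3)/2}.$$
The last step is immediate for $d=1$. For $d=2$ it is van der Corput's bound $|\int v(t)e^{it^2/\alpha}\,\mathrm dt|\le C\sqrt\alpha\int|v'|$, valid for smooth compactly supported $v$ (Stein, 1993, Chapter VIII, §1.2).

Hence $B\ge\alpha^{-(d+3)/2+o(1)}$ while $\|\phi\|_{L_2}=\Theta(1)$. This excludes every exponent below $(d+3)/2$ for both $1/\sigma$ and $1/\delta$. In particular, $\|f\|_{L_2}\delta^{-d}$ fails for $d\le2$ even when $\epsilon\le\|f\|_{L_2}$. □
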